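\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rH}{\rho_{\mathrm H}}
\newcommand{\rL}{\rho_{\mathrm L}}
\newcommand{\SH}{S_{\mathrm H}}
\newcommand{\SL}{S_{\mathrm L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}

\title{When the snowball sustains itself: sharp load thresholds\\ for customer slowdown with general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
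In the threshold slowdown system of Selen, Adan, Kulkarni and van Leeuwaarden, delayed and non-delayed customers have different exponential service times, and congestion is bounded by that of the queue in which everybody is slow. We determine how much of this guarantee survives for general service times of which only the means are known. Let $\rH,\rL<1$ be the loads of non-delayed and delayed service, and let the number of servers grow. If $\rH+\rL<1+\sqrt{2\rH(1-\rH)}$, then for all fixed service laws the delay probability vanishes, and we find the exact worst-case time to recover from a backlog. If the inequality is reversed, there are phase-type laws for which one backlog causes congestion for an exponentially long time. For equal loads the threshold is $(3+\sqrt3)/6\approx0.789$. At fixed loads close enough to one, the same construction has a stationary delay probability close to one, although each of its two laws alone gives vanishing delay. These laws are not stochastically ordered, and one has an atom at zero. When the laws may depend on the number of servers, the threshold for vanishing stationary delay is $\rH+\rL=1$.
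\end{abstract}

\section{Introduction}

A customer who has waited may need a different service than one who has not. The standard example is the patient whose late admission to intensive care is followed by a longer average stay \cite{CFE}. Longer stays delay further patients, and Selen, Adan, Kulkarni and van Leeuwaarden \cite{SAKL} named the resulting feedback the \emph{snowball effect}.

Their analysis also limits the damage. With exponential service times, the system lies stochastically between a \emph{fast} system, in which all customers are served as non-delayed, and a \emph{slow} system, in which all are served as delayed \cite[Lemma~5.1]{SAKL}. A planner who staffs for the slow system is therefore safe. In particular, if the slow system has a fixed load below one, delays disappear as the system grows.

Waiting may, however, change the shape of the service time distribution along with its mean. We ask whether the planner is still safe in that case. The answer is negative, and we identify the loads at which the guarantee breaks down.

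\subsection{A threshold slowdown system with general service times}

There are $s$ servers, an unlimited first-come-first-served queue and Poisson arrivals of rate $\lambda s$. A customer who finds a free server has a service time distributed as $\SH$. Any other customer is \emph{delayed} and has a service time distributed as $\SL$. Throughout, the loads
\[
\rH=\lambda\E[\SH],\qquad \rL=\lambda\E[\SL]
\]
lie in $(0,1)$. Slowdown in the mean is the case $\rH<\rL$, although no proof needs this ordering. We write $X(t)$ for the number of customers and $W$ for the stationary waiting time. As in \cite{SAKL}, \emph{busy} and \emph{idle} periods are the maximal intervals on which $X\ge s$ and $X<s$, respectively. Unless we say otherwise, $\lambda$ and the two laws stay fixed as $s\to\infty$.

The fast and slow systems are now $M/G/s$ queues. For service times with a finite third moment and load $\rho<1$, such a queue has delay probability at most $C(s(1-\rho)^2)^{-3/2}$, where $C$ depends only on the normalized third moment \cite[Corollary~1]{LG}. The coupling in \cite[Appendix~A]{SAKL}, which follows \cite{CFE}, transfers this bound to the slowdown system whenever $\SH$ is stochastically smaller than $\SL$. Our subject is what happens without that assumption.

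\subsection{On the relation with earlier work}

Special service for customers who do not wait goes back to Welch \cite{Welch} for one server and to Brill and Posner \cite{BP} for two. D'Auria et al.\ \cite{DABK} solve the multi-server model with a positive delay threshold and exponential service. Wu, Bassamboo and Perry \cite{WBP} relate delay-dependent service to dependence between service and patience, and Perry and Yu \cite{PY} obtain diffusion limits for the latter. Bistability caused by slowdown appears in \cite{DFY} and \cite[Section~2.2]{SAKL}. There it requires that slow service overloads the servers, which we exclude.

The phenomenon closest to ours is the congestion collapse found by Perry and Whitt \cite{PW}, in which a switching control keeps two underloaded pools oscillating. In their model the control assigns customers to inefficient servers. In ours the offered work stays below capacity whatever the mix of customers. Other precedents are the oscillations under deterministic service in \cite{LW}, and the dependence of network stability on more than the means in \cite{DHV}. Our examples borrow two devices: service times with an atom at zero \cite{Whitt}, and hyperexponential laws with widely separated scales \cite{GHDZ}. We know of no earlier distribution-free load threshold for the slowdown system.

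\subsection{Structure of the paper}

Section~\ref{sec:features} states and explains the results, and Section~\ref{sec:model} gives the model in detail. Section~\ref{sec:recovery} proves the guarantee below the threshold. Section~\ref{sec:example} constructs the examples above it. Section~\ref{sec:uniform} treats laws that depend on $s$, and Section~\ref{sec:conclusion} concludes. The concentration estimates are proved in the appendix.

\section{Key features of slowdown with general service times}\label{sec:features}

The role usually played by the spare capacity $1-\rho$ is taken over by the \emph{margin}
\begin{equation}\label{eq:margin}
\eps=\max_{0\le A\le1}\min\Bigl\{1-\rL-A\rH,\;1-\rH-\tfrac12(1-A)^2\rH\Bigr\}.
\end{equation}
By Lemma~\ref{lem:margin}, it has the sign of $1+\sqrt{2\rH(1-\rH)}-\rH-\rL$. It is always positive when $\rH\le2/3$. For equal loads $\rho$ it equals $1-(3-\sqrt3)\rho$, which vanishes at $\rho=(3+\sqrt3)/6$.

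\subsection{Recovery under a positive margin}

\begin{theorem}\label{thm:safe}
Fix $\lambda$ and any two service laws for which $\eps>0$, and let $s\to\infty$.
\begin{enumerate}
\item The delay probability $\Prob(W>0)$ tends to $0$.
\item If the total work present at time $0$ is at most $ws$, and $w/\eps<t_0<t_1<\infty$, then
\[
\Prob\bigl(X(t)\ge s\text{ for some }t\in[t_0,t_1]\bigr)\to0.
\]
\end{enumerate}
\end{theorem}

Only finite means are needed, and the recovery time $w/\eps$ depends on the laws only through their loads.

\subsection{A self-sustaining snowball}

Under a negative margin there is no finite recovery time.

\begin{theorem}\label{thm:persist}
For all loads with $\eps<0$ there are $\lambda$, phase-type laws with these loads, and constants $K,\ell,p,c>0$ with the following property. Start the system with $\lceil Ks\rceil$ customers whose service times are independent copies of $\SL$. With probability tending to $1$, each interval $[j\ell,(j+1)\ell]$ with integer $1\le j\le\e^{cs}$ contains at least $p\ell$ units of busy time.
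\end{theorem}

Here and below a phase-type law may have an atom at zero, and our $\SH$ does. The loads $(\rH,\rL)=(0.7,0.98)$ and $(0.8,0.98)$, which serve as examples in \cite{SAKL}, both have $\eps<0$. For these loads the theorem holds even with $\SL$ larger than $\SH$ in the increasing convex order (Remark~\ref{rem:icx}).

The mechanism can be described informally. Non-delayed customers need either no service or about one time unit. Delayed customers bring a load $b$ of very short jobs and a load $\rL-b$ of very long jobs. If the long jobs hold slightly more than a fraction $1-\rH$ of the servers, non-delayed customers fill the others in about one time unit. A busy period then starts, during which these customers release servers at rate $\rH s$. The queue of short jobs lasts for the time $T$ given by $bT=\rH T^2/2$. Once it is gone the released servers fall idle, and the cycle repeats. A fraction $T/(1+T)$ of the customers is delayed. This replenishes the long jobs if $(\rL-b)T/(1+T)>1-\rH$, and optimizing over $b$ gives the condition $\eps<0$.

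The same construction shows that the recovery time in Theorem~\ref{thm:safe} is optimal.

\begin{corollary}\label{cor:time}
Take any loads with $\eps>0$, and let $0<t_0<w/\eps$. There are $\lambda$, phase-type laws with these loads, a time $t_1>t_0$ and initial states with work at most $ws$ for which $\Prob(X(t)\ge s\text{ for some }t\in[t_0,t_1])\to1$.
\end{corollary}

\subsection{Congestion in steady state}

At higher loads no initial backlog is needed, because random fluctuations start the cycle much sooner than they stop it.

\begin{theorem}\label{thm:steady}
For every $p_0<1$ there are $\delta>0$ and $s_0$ with the following property. For all $\rH,\rL\in(1-\delta,1)$ there are $\lambda$ and phase-type laws with these loads, not depending on $s$, such that $\Prob(W>0)\ge p_0$ for all $s\ge s_0$.
\end{theorem}

Thus, for suitable fixed loads $\rH<\rL<1$, the fast and slow systems have vanishing delay probability while every large slowdown system delays $99\%$ of its customers. The upper bound of \cite[Lemma~5.1]{SAKL} therefore fails by as much as a bound on a probability can when only the means are ordered.

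A planner who knows $s$ and the two loads may want a guarantee that is uniform over the laws. Let $\bar p_s$ be the supremum of $\Prob(W>0)$ over all $\lambda$ and all laws with the given loads.

\begin{theorem}\label{thm:uniform}
Let $N_s$ be Poisson with mean $s\rH$. For every $s$,
\[
\frac{\rH+\rL-1-1/s}{\rH}\le\bar p_s\le\E\bigl[(N_s-s(1-\rL)+1)^+\bigr].
\]
Hence $\bar p_s\to0$ exponentially fast if $\rH+\rL<1$, and $\liminf_s\bar p_s>0$ if $\rH+\rL>1$.
\end{theorem}

\subsection{Insights}

Staffing for the slow system is justified by stochastic ordering, and not by ordering of the means. Even with equal means, recovery from a backlog is guaranteed only up to a load of about $79\%$. A guarantee on delay that is uniform over the laws requires, to first order, staffing for the \emph{sum} of the two offered loads rather than for their maximum.

\section{Model description}\label{sec:model}

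Each arrival carries an independent copy of the pair $(\SH,\SL)$ and uses one of the two marks. The initial state is independent of the marked arrival process. Put $\sigma(t)=\mathbf 1\{X(t)\ge s\}$, so that an arrival at time $t$ is delayed when $\sigma(t-)=1$. A non-delayed customer with zero service time leaves at once. Let $s\,h(t)$ be the number of non-delayed customers present at time $t$ who arrived after time $0$.

\begin{lemma}\label{lem:stable}
Started empty, the system is regenerative with finite mean cycle length, and $\Prob(W>0)=\lim_{t\to\infty}\E[\sigma(t)]$.
\end{lemma}

\begin{proof}
Let $\rho=\max\{\rH,\rL\}$. The expected work arriving in $[0,t]$ is at most $s\rho t$, so the average of $\Prob(X<s)$ over $[0,t]$ is at least $1-\rho$. The average expected number of customers in service with residual time above $K$ is at most $\lambda s\,\E[(\SH-K)^++(\SL-K)^+]$. This is below $(1-\rho)/2$ for large $K$. If $X<s$ and all residual times are at most $K$, the system is empty $K$ time units later with probability at least $\e^{-\lambda sK}$.

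The time average of $\Prob(X=0)$ therefore has a positive lower limit, so the cycles between successive emptyings have finite mean. Their length has a density. The claim follows from the renewal theorem and the fact that Poisson arrivals see time averages.
\end{proof}

\begin{lemma}\label{lem:margin}
The margin $\eps$ has the sign of $1+\sqrt{2\rH(1-\rH)}-\rH-\rL$. If $\rH=\rL=\rho$, then $\eps=1-(3-\sqrt3)\rho$.
\end{lemma}

\begin{proof}
The first entry in \eqref{eq:margin} decreases in $A$ and vanishes at $A_1=(1-\rL)/\rH>0$. The second increases for $A\le1$ and vanishes at $A_2=1-\sqrt{2(1-\rH)/\rH}<1$. So $\eps$ has the sign of $\rH(A_1-A_2)$, which is the stated expression. For equal loads the two entries cross at $A=2-\sqrt3$.
\end{proof}

\section{Obtaining the recovery bound}\label{sec:recovery}

A subcritical system must leave capacity unused. On the other hand, an idle period can end only if non-delayed customers fill all free servers. We show that this limits the capacity left unused in idle periods that do end.

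\subsection{An inequality for idle periods}

Set $\sigma=1$ on $(-\infty,0)$ and $D(t)=\int_0^t\sigma$. For $v$ in an idle period, let $\alpha(v)\le v$ be the time since that period began, and let $v^*$ be the time at which it ends. Let $A$ attain the maximum in \eqref{eq:margin} and put $B=(1-A)^2/2$, so that
\begin{equation}\label{eq:AB}
\rL+A\rH\le1-\eps,\qquad(1+B)\rH\le1-\eps.
\end{equation}
The following lemma is deterministic.

\begin{lemma}\label{lem:key}
Let $\cI\subset[0,t]$ be a union of idle periods, and write $D=D(t)$. For every $x\ge0$,
\begin{equation}\label{eq:key}
\int_\cI\alpha(v)\sigma(v-x)\dd v+\int_0^t(1-\sigma(u))\min\{x,t-u\}\dd u\le x\bigl(AD+t-D+B|\cI|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Both sides vanish for $x=0$. Otherwise we may rescale time so that $x=1$. For $v\in\cI$, the equality $\sigma(v-1)=1$ forces $\alpha(v)\le1$. Hence
\[
\alpha(v)\sigma(v-1)\le\min\{A,v\}\,\sigma(v-1)+(\alpha(v)-A)^+\mathbf 1\{\alpha(v)\le1\}.
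\]
Over an idle period of length $U$, the last term integrates to
\[
\tfrac12\bigl((\min\{U,1\}-A)^+\bigr)^2\le B\min\{U,1\}^2\le BU.
\]
Put $t'=(t-1)^+$. The integral of the other term over all of $[0,t]$ is
\[
A\int_0^{t'}\sigma+\int_0^{\min\{t,1\}}\min\{A,v\}\dd v\le A\int_0^{t'}\sigma+\int_{t'}^t\min\{A,1-t+u\}\dd u.
\]
The left-hand side of \eqref{eq:key} is therefore at most
\[
B|\cI|+\int_0^{t'}(A\sigma+1-\sigma)+\int_{t'}^t\Bigl(\min\{A,1-t+u\}+(1-\sigma(u))(t-u)\Bigr)\dd u.
\]
The last integrand is at most $A$ if $\sigma(u)=1$, and at most $1$ if $\sigma(u)=0$.
\end{proof}

Let $F$ be the law of $\SH$, and define
\[
\bar h(t)=\lambda\int_0^t(1-\sigma(u))\,\Prob(\SH>t-u)\dd u=\lambda\int\!\!\int_{t-x}^t(1-\sigma(u))\dd u\,F(\mathrm dx).
\]
This function is $\lambda$-Lipschitz, and $\bar h'(v)=\lambda\int\sigma(v-x)F(\mathrm dx)$ almost everywhere in idle periods. By Fubini's theorem, $\int_\cI(\bar h(v^*)-\bar h(v))\dd v=\int_\cI\alpha(v)\bar h'(v)\dd v$. Integrating \eqref{eq:key} against $\lambda F$ thus gives
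\begin{equation}\label{eq:keyF}
\int_\cI\bigl(\bar h(v^*)-\bar h(v)\bigr)\dd v+\int_0^t\bar h\le\rH\bigl(AD+t-D+B|\cI|\bigr).
\end{equation}

\subsection{Accounting for capacity}

\begin{lemma}\label{lem:noise}
Let $R_K(v)=\sup_{v\le t\le v+K}|h(t)-\bar h(t)|$. For fixed $K$ we have $\sup_{v\ge0}\E[R_K(v)]\to0$ as $s\to\infty$, uniformly in the initial state.
\end{lemma}

\begin{proof}
For fixed $t$, the variable $s(h(t)-\bar h(t))$ is the integral of the predictable function $(1-\sigma(u-))\mathbf 1\{x>t-u\}$, $0<u\le t$, against the compensated Poisson measure of arrival times $u$ and marks $x$. Its second moment is at most $s\rH$.

Cover $[v,v+K]$ by a grid $(v_j)$ of mesh $\Delta$. If $s\xi_j$ customers arrive in $(v_j,v_{j+1}]$, then $h(v_{j+1})-\xi_j\le h\le h(v_j)+\xi_j$ on that interval. Hence
\[
\E[R_K(v)]\le(K/\Delta+2)\bigl(\sqrt{\rH/s}+\sqrt{\lambda\Delta/s}\bigr)+2\lambda\Delta.
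\]
Let $s\to\infty$ and then $\Delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Let $i=(1-X/s)^+$ be the fraction of free servers, and let $sV(t)$ be the work brought by delayed arrivals in $(0,t]$. Capacity is either unused or spent on non-delayed, delayed or initial customers, so
\begin{equation}\label{eq:capacity}
t\le\int_0^ti+\int_0^th+V(t)+w.
\end{equation}
Only non-delayed customers join during an idle period, and $X(v^*)=s$. Therefore
\begin{equation}\label{eq:refill}
i(v)\le h(v^*)-h(v)\quad\text{whenever }v^*<\infty.
\end{equation}

(ii) We first note that $\sup_{t\le t_1}|V(t)-\rL D(t)|\to0$ in probability. Indeed, the service times at most $K$ contribute a martingale of variance at most $\lambda K^2t_1/s$. The larger ones contribute a process of expected total variation at most $2\lambda t_1\E[\SL;\SL>K]$.

Suppose that $\sigma(t)=1$ for some $t\le t_1$. Every idle period that begins before $t$ has then ended, so we may take $\cI$ to be all idle time in $[0,t]$, with $|\cI|=t-D$. By \eqref{eq:keyF}--\eqref{eq:refill}, Lemma~\ref{lem:noise} and \eqref{eq:AB},
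\[
t\le(\rL+A\rH)D+(1+B)\rH(t-D)+w+o(1)\le(1-\eps)t+w+o(1).
\]
The error tends to zero in probability, uniformly in $t\le t_1$. Thus $t\le w/\eps+o(1)$, which proves (ii).

(i) Start empty, so that $w=0$, and fix $K$ and $t$. Let $\cI$ be the union of the idle periods of length at most $K$ that end by time $t$. Let $\cK$ be the remaining idle time in $[0,t]$. Put
\[
\psi(r)=\lambda\int_r^\infty\Prob(\SH>x)\dd x,\qquad\psi_K=\frac1K\int_0^K\psi.
\]
At idle times $\bar h(v)\ge\rH-\psi(\alpha(v))$, so $i(v)\le1-\rH+\psi(\alpha(v))+R_K(v)$. The function $\psi\le1$ is non-increasing, and all components of $\cK$ except possibly the last are longer than $K$. Hence $\int_\cK\psi(\alpha(v))\dd v\le\psi_Kt+K$. Use this bound on $\cK$, and \eqref{eq:keyF} and \eqref{eq:refill} on $\cI$. Since $t-D=|\cI|+|\cK|$, inequality \eqref{eq:capacity} gives
\[
t\le A\rH D+(1+B)\rH|\cI|+|\cK|+V(t)+\psi_Kt+K+3\int_0^tR_K.
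\]
Take expectations, using $\E[V(t)]=\rL\E[D]$ and \eqref{eq:AB}. Dividing by $t$ and letting $t\to\infty$ yields
\[
\eps\,\Prob(W>0)\le\psi_K+3\sup_v\E[R_K(v)].
\]
Let $s\to\infty$ and then $K\to\infty$.
\end{proof}

\section{A system that does not recover}\label{sec:example}

\subsection{The service laws}

Take $b\in(0,\rL)$, an integer $k\ge1$, and numbers $\nu\ge1/b$ and $M\ge1$. Put $a=\rL-b$ and $\lambda=b\nu+a/M$. Let $E_k$ be Erlang with $k$ phases and mean $1$, and define
\[
\SH\sim\begin{cases}E_k&\text{with probability }\rH/\lambda,\\0&\text{otherwise,}\end{cases}
\qquad
\SL\sim\begin{cases}\mathrm{Exp}(\nu)&\text{with probability }b\nu/\lambda,\\\mathrm{Exp}(1/M)&\text{otherwise,}\end{cases}
\]
where $\mathrm{Exp}$ is parametrized by its rate. The loads are $\rH$ and $b+a=\rL$. We call the three kinds of customers with positive service time \emph{regular}, \emph{short} and \emph{long}. The kinds of the customers present, their order in the queue and the Erlang phases together form a Markov chain.

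No regular customer is present at time $0$, so $sh$ counts the regular customers. Let $sn$ and $sz$ count the short and long customers present, and let $sy$ count the short customers in service. Let $s\,d(u,t)$ be the number of regular and long departures in $(u,t]$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:conc}
Let $\ell\ge1$ and $\eta>0$. There are $c>0$ and $s_1$, depending only on $k,\nu,M,\ell,\eta$, with the following property. For $s\ge s_1$ and $\tau\ge0$, with probability at least $1-\e^{-cs}$, all $u\le t\le u+\ell$ in $J=[\tau,\tau+\e^{cs}]$ satisfy
\begin{align}
n(t)&\ge b\nu\int_u^t\sigma-\nu\int_u^ty-\eta,\label{eq:n}\\
z(t)&\ge\e^{-\ell/M}\Bigl(z(u)+\frac aM\int_u^t\sigma\Bigr)-\eta,\label{eq:z}\\
d(u,t)&\le(\rH+1/M)(t-u)+\eta,\label{eq:d}\\
\nu\int_u^t(1-\sigma)y&\le1+\ell+\eta,\label{eq:y}\\
h(t)&\ge\rH-k^{-1/2}-\int_{t-1}^t\sigma-\eta\qquad(t\ge\tau+1).\label{eq:h}
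\end{align}
\end{lemma}

We call a path satisfying these inequalities \emph{typical}, and write $J^\circ=[\tau+\ell,\tau+\e^{cs}-\ell]$.

\subsection{The congestion cycle}\label{sec:cycle}

The process $X$ can cross level $s$ many times in quick succession, so individual busy periods need not be long. We shall group them into \emph{gaps}, whose lengths can be controlled on every typical path.

We first fix the constants. Given $b\in(0,1)$ and $\theta\in(0,2]$, the concave function
\[
\varphi(r)=br-\int_0^r\min\{1,\theta t\}\dd t
\]
is positive on $(0,T)$ and vanishes at $T$, where
\[
T=\frac{2b}\theta\quad\text{if }b\le\tfrac12,\qquad T=\frac1{2\theta(1-b)}\quad\text{if }b\ge\tfrac12.
\]
Given $0<p<T/(1+T)$, choose $\ell\ge T+2$ with $T(\ell-2)/(1+T)>p\ell$. Given also $\omega>0$, choose a positive $\zeta<\min\{b/8,T/4,b\omega/12\}$ so small that
\begin{equation}\label{eq:zeta}
\frac{(T-\zeta)(\ell-2)}{1+T-\zeta}-\zeta\ge p\ell.
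\end{equation}
Finally choose $\kappa\in(0,\zeta)$, $k$ and $\nu$ such that
\begin{equation}\label{eq:kappa}
(3+2\ell)\kappa<\min_{[\zeta,T-\zeta]}\varphi,\qquad k\ge\zeta^{-2},\qquad\nu\ge\max\Bigl\{\frac{2+\ell}{\kappa^2},\frac{4(k+1)}b\Bigr\}.
\end{equation}
All these choices depend only on $b,\theta,p,\omega$, and $\ell$ does not depend on $\omega$.

Call a time $t$ \emph{clean} if $\sigma(t)=0$ and $y(t)\le\kappa$. Nobody waits at a clean time, so $n(t)\le\kappa$. A \emph{gap} is a maximal interval $[g,g')$ of times that are not clean. It is \emph{minor} if its length is less than $\zeta$, and \emph{major} if its length exceeds $T-\zeta$.

\begin{lemma}\label{lem:gaps}
Suppose that $\rH+1/M\le\theta$ and $\eta\le\kappa$. Every typical path has the following properties.
\begin{enumerate}
\item A subinterval of $J$ of length at most $\ell$ contains at most $\kappa$ units of time that are neither busy nor clean.
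\item If a gap starts at a positive time $g\in J$, then $y(t)\le2\kappa+\min\{1,\theta(t-g)\}$ on $[g,g+\ell]\cap J$.
\item Every gap that meets $J^\circ$ is minor or major.
\item If $z\ge1-\rH+\omega$ on $[u,u+\ell]\subset J^\circ$, then $\int_u^{u+\ell}\sigma\ge p\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At such times $(1-\sigma)y>\kappa$. By \eqref{eq:y}, their measure is at most $(2+\ell)/(\nu\kappa)\le\kappa$.

(ii) A short customer can enter service only from a non-empty queue. A clean interval therefore ends only when a regular customer takes the last free server. At that moment regular and long customers hold at least $(1-\kappa)s$ servers. Thus $y(t)\le\min\{1,\kappa+d(g,t)\}$, and \eqref{eq:d} gives the claim.

(iii) Let $[g,g')$ meet $J^\circ$ and have length $r\le T-\zeta$. Then $g>\tau$ and $g'\in J$. Apply \eqref{eq:n} on $[g,g']$, with $n(g')\le\kappa$. By (i) and (ii),
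\[
b(r-\kappa)\le2\kappa r+\int_0^r\min\{1,\theta t\}\dd t+2\kappa/\nu.
\]
So $\varphi(r)\le(3+2\ell)\kappa$, and \eqref{eq:kappa} forces $r<\zeta$.

(iv) We claim that every interval $[t-1,t]\subset[u,u+\ell-1]$ meets a major gap. Suppose that one does not, and let $t'$ be the first clean time at or after $t$. By (iii), $t'\le t+\zeta$, and every point of $[t-1,t']$ is clean or lies in a minor gap. By (ii), $y\le4\zeta$ on this interval. Then \eqref{eq:n} gives
\[
b\int_{t-1}^{t'}\sigma\le8\zeta+2\kappa/\nu\le10\zeta,
\]
and \eqref{eq:h} gives $h(t')\ge\rH-12\zeta/b>\rH-\omega$. Hence $h(t')+z(t')>1$, which is impossible at a clean time. This proves the claim.

Let $G$ be the measure of the part of $[u,u+\ell-1]$ covered by major gaps. The rest consists of intervals of length at most $1$, so there are at least $\ell-1-G$ of them. Any two consecutive ones are separated by a whole major gap. Therefore $G\ge(\ell-2-G)(T-\zeta)$. By (i) and \eqref{eq:zeta}, the busy time is at least $G-\kappa\ge p\ell$.
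\end{proof}

Part (iv) says that long customers produce busy time. By \eqref{eq:z}, busy time in turn produces long customers.

\begin{lemma}\label{lem:trap}
In the setting of Lemma~\ref{lem:gaps}, suppose that $z_*$ satisfies
\begin{equation}\label{eq:trap}
\e^{-\ell/M}z_*-\eta\ge1-\rH+\omega,\qquad\e^{-\ell/M}\Bigl(z_*+\frac{ap\ell}M\Bigr)-\eta\ge z_*.
\end{equation}
If a typical path has $z(u)\ge z_*$ for some $u\in J^\circ$, then each interval $[u+j\ell,u+(j+1)\ell]\subset J^\circ$, $j=0,1,\ldots$, contains at least $p\ell$ units of busy time.
\end{lemma}

\begin{proof}
By \eqref{eq:z} and the first condition, Lemma~\ref{lem:gaps}(iv) applies to $[u,u+\ell]$. By \eqref{eq:z} and the second condition, $z(u+\ell)\ge z_*$. Now iterate.
\end{proof}

\subsection{Sharpness of the margin}

\begin{proof}[Proof of Theorem~\ref{thm:persist}]
We show that the conclusion holds whenever some $b\in(0,\rL)$ with $b\le1/2$ satisfies
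\begin{equation}\label{eq:b}
(\rL-b)\,\frac{2b}{\rH+2b}>1-\rH.
\end{equation}
This suffices. If $\eps<0$, then $b=(\rH+\rL-1)/2$ lies in this range, and \eqref{eq:b} reduces to $(\rH+\rL-1)^2>2\rH(1-\rH)$, which holds by Lemma~\ref{lem:margin}.

By \eqref{eq:b} we can choose $\theta\in(\rH,2]$ and $p<2b/(\theta+2b)=T/(1+T)$ with $ap>1-\rH$. Pick $z_*\in(1-\rH,ap)$, put $\omega=(z_*-1+\rH)/2$, and fix the constants of Section~\ref{sec:cycle}. Take $M\ge2\ell$ so large that
\[
\rH+1/M\le\theta,\qquad\e^{-\ell/M}z_*>1-\rH+\omega,\qquad\e^{-\ell/M}ap>z_*.
\]
Since $1-\e^{-\ell/M}\le\ell/M$, both conditions in \eqref{eq:trap} hold for a sufficiently small $\eta\le\kappa$.

Let $K=3\lambda M/a$ and $\tau=0$. Each initial customer is long with probability $a/(\lambda M)$, so $z(0)\ge2$ with probability tending to $1$. On a typical path, \eqref{eq:z} then gives $z(\ell)\ge2\e^{-1/2}-\eta>1>z_*$. Apply Lemma~\ref{lem:trap} with $u=\ell$. The theorem follows with half the constant $c$ of Lemma~\ref{lem:conc}.
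\end{proof}

\begin{remark}\label{rem:icx}
For $(\rH,\rL)=(0.7,0.98)$ and $(0.8,0.98)$, condition \eqref{eq:b} also holds with $b=\rL-\rH$. Then $a=\rH$. Since $E_k$ is an average of standard exponentials, Jensen's inequality gives, for all $x\ge0$,
\[
\lambda\E[(\SH-x)^+]\le\rH\e^{-x}\le a\e^{-x/M}\le\lambda\E[(\SL-x)^+].
\]
So $\SL$ dominates $\SH$ in the increasing convex order.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
From \eqref{eq:margin} we have $\eps<1-\rH$ and $\eps\le1-\rL$. Choose $\eps'>\eps$ with $\eps'<\min\{w/t_0,1-\rH\}$, and also with $\eps'<1-\rL$ if $\eps<1-\rL$. Fix $t_1\in(t_0,w/\eps')$. At time $0$, occupy $\lfloor\eps's\rfloor$ servers with jobs of length $t_1$. Until time $t_1$ the other $s'$ servers form a slowdown system whose loads are $\rH/(1-\eps')$ and $\rL/(1-\eps')$, up to $O(1/s)$.

If $\eps<1-\rL$, these loads are below one and have margin $(\eps-\eps')/(1-\eps')<0$. Give this system the laws and the backlog of Theorem~\ref{thm:persist}. The rounding changes its total arrival rate by $O(1)$, which does not affect the proof (see Appendix~\ref{app}).

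If $\eps=1-\rL$, the second load exceeds one. Use exponential laws and a backlog of $2s'$ delayed customers. While the servers are all busy, the number of customers is a random walk with positive drift. It stays above $s'$ with probability tending to $1$.

In both cases, divide $\SH$, $\SL$ and the service times of the backlog by a large constant, and multiply $\lambda$ by it. This preserves the loads. It makes the work in the backlog smaller than $(w-\eps't_1)s$ with probability tending to $1$, and we condition on this event. In the first case it also places one of the intervals of Theorem~\ref{thm:persist} inside $[t_0,t_1)$.
\end{proof}

\subsection{The stationary delay probability}

The point of the next proof is the order in which the constants are chosen. The cycle survives for a time $\e^{cs}$ with $c$ independent of the loads, whereas the exponential cost of starting it tends to zero as $\rH\uparrow1$.

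\begin{proof}[Proof of Theorem~\ref{thm:steady}]
\emph{Constants.} Fix $p\in(\max\{p_0,1/2\},1)$ and $\theta=2$. Take $b<1$ so close to $1$ that $T/(1+T)>p$, and choose $\ell$ as in Section~\ref{sec:cycle}. Put
\[
M=2\ell,\qquad a_0=\frac{1-b}2,\qquad z_*=\frac{a_0T}{4M},\qquad\omega=\frac{z_*}4.
\]
Choose $\zeta,\kappa,k,\nu$ as before, and let $\eta=\min\{\kappa,z_*/10\}$. If $\delta\le z_*/4$ and both loads exceed $1-\delta$, then $a\ge a_0\ge8z_*$. Since $\e^{-\ell/M}>0.6$, both conditions in \eqref{eq:trap} hold.

The constant $c$ of Lemma~\ref{lem:conc} is now fixed and does not depend on the loads. Choose $L$ large, and decrease $\delta$, so that $m=\rH\E[\min\{E_k,L\}]$ satisfies $m-1-\log m\le c/2$ for all $\rH\in(1-\delta,1)$. Start the system empty and fix $\tau\ge0$. All estimates below are uniform in $\tau$ and in the loads.

\emph{Clean intervals end.} After any stopping time $u$, count the arrivals in $(u,u+L]$ whose mark $\SH$ exceeds the time remaining until $u+L$. This count is Poisson with mean $sm$ and is independent of the past. If it is at least $s$, then $[u,u+L]$ contains a busy time, since otherwise all these customers would be non-delayed and present at time $u+L$. By Stirling's inequality, the count equals $s$ with probability at least $\e^{-cs/2}/(\e\sqrt s)$. Repeating the trial shows that the remaining length of a clean interval has conditional mean at most $\e L\sqrt s\,\e^{cs/2}$.

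\emph{Gaps succeed.} A gap starts with $X=s$ and $y\le\kappa<b/2$. Call it \emph{successful} if $y$ exceeds $b/2$ before $X$ drops below $s$. Until one of these events occurs, $X$ increases at rate $\lambda s\ge b\nu s$. It decreases at rate at most $(b\nu/2+k+1)s\le\frac34b\nu s$. So the stopped process $(3/4)^{X-s}$ is a supermartingale, and $X$ reaches $s-1$ first with probability at most $3/4$. Busy periods are finite by Lemma~\ref{lem:stable}. Each gap is therefore successful with conditional probability at least $1/4$.

Number the gaps that start after time $\tau+\ell$, and let the $N$th be the first successful one. Let $C$ be the clean time between $\tau+\ell$ and its start. Then $\E[N]\le4$. The event $\{N\ge j\}$ is known when the clean interval preceding the $j$th gap begins, so $\E[C]\le4\e L\sqrt s\,\e^{cs/2}$. Hence, with probability $1-o(1)$, the path is typical and $C+NT\le\e^{3cs/4}$. We work on this event, with $s$ large.

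\emph{The cycle starts.} We claim that some interval $[g,g+T-\zeta)$ with $0\le g-(\tau+\ell)\le\e^{3cs/4}$ lies in a gap. At most $N$ gaps meet the time between $\tau+\ell$ and the start of the successful gap. If one of them covers more than $T$ of that time, use the first such gap. Otherwise the successful gap starts by time $\tau+\ell+C+NT$. By Lemma~\ref{lem:gaps}(ii), $y\le4\zeta<b/2$ during the $\zeta$ time units after its start. So it is not minor, and it is major by Lemma~\ref{lem:gaps}(iii). This proves the claim.

By Lemma~\ref{lem:gaps}(i), this interval contains at least $T-2\zeta\ge T/2$ units of busy time. Then \eqref{eq:z} gives
\[
z(g+T-\zeta)\ge0.6\,\frac{a_0T}{2M}-\eta\ge z_*.
\]
By Lemma~\ref{lem:trap}, at least a fraction $p-o(1)$ of $J$ is busy. Consequently $\E[\int_J\sigma]\ge(p-o(1))|J|$, uniformly in $\tau$. Letting $\tau\to\infty$ and using Lemma~\ref{lem:stable}, we find $\Prob(W>0)\ge p-o(1)\ge p_0$ for all large $s$.
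\end{proof}

\section{The worst case for a given number of servers}\label{sec:uniform}

When $s$ is fixed first, the time scales can be separated so far that even exponentially rare fluctuations occur many times within one long service. This lowers the threshold.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Work in steady state and write $P=\Prob(W>0)$.

\emph{Upper bound.} The number $H$ of non-delayed customers is at most the population of the infinite-server queue fed by all marks $\SH$, which is distributed as $N_s$. At busy times $s-H$ delayed customers are in service. By Little's law, for every real $r$,
\[
s\rL P\ge\E[(s-H)\sigma]\ge(s-r)P-\E[(N_s-r)^+].
\]
Take $r=s(1-\rL)-1$.

\emph{Lower bound.} Fix $s$ and $a\in(0,\rH)$, and let $\lambda=1$ and $M\ge2$. Let $\SL$ be exponential with mean $\rL$. With probability $a/M$, let $\SH$ be exponential with mean $M$, and call the customer long. Otherwise let $\SH$ be exponential with mean $(\rH-a)/(1-a/M)$. Let $Z$ be the number of long customers, and put $j_0=\lfloor s(1-\rL)\rfloor+1$.

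Freeze $Z$ at a value $j\ge j_0$ by suppressing the arrivals and departures of long customers. The frozen chain has finitely many states with $X<s$, and its positive rates are bounded above and below uniformly in $M$. From each such state, the following has probability bounded below: within one time unit the servers fill, a queue forms, and all other non-delayed customers leave while $X$ remains at least $s$. From then on $X$ moves as a random walk with upward rate $s$ and downward rate $(s-j)/\rL<s$. With positive probability it never drops below $s$. The expected total time with $X<s$ in the frozen chain is thus at most a constant $C$ that does not depend on $M$ or on the starting state.

The actual chain agrees with the frozen one until $Z$ changes, and $Z$ changes at a long-run rate of at most $2sa/M$. Hence $\Prob(Z\ge j_0,X<s)\le2saC/M$. The balance equation
\[
(j+1)\,\Prob(Z=j+1)=sa\,\Prob(Z=j,\,X<s)
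\]
now shows that $\Prob(Z>j_0)\to0$ as $M\to\infty$. Since $Z\le s$ and $\E[Z]=sa(1-P)$, we obtain $\bar p_s\ge1-j_0/(sa)$. Let $a\uparrow\rH$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With general service times the snowball effect can sustain itself although the servers are never offered more work than they can handle. The curve $\rH+\rL=1+\sqrt{2\rH(1-\rH)}$ separates the loads at which all fixed service laws recover from those at which some do not. Below the curve, the worst-case recovery time from work $ws$ is $w/\eps$.

Some questions are left open. We have not treated the boundary cases $\eps=0$ and, in Theorem~\ref{thm:uniform}, $\rH+\rL=1$. The atom of $\SH$ at zero is used in \eqref{eq:y}, and we have not shown that it can be removed. Finally, we do not claim that the curve is sharp for the \emph{stationary} delay probability under fixed laws. For equal loads, Theorems~\ref{thm:safe} and~\ref{thm:steady} place the onset of stationary congestion in $[(3+\sqrt3)/6,1)$.

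\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app}

Let $\Gamma$ be a counting process with intensity at most $\nu s$ and compensator $\Lambda$, both counted from a fixed time. The exponential supermartingale gives, for $\beta,\eta'>0$,
\[
\Prob\Bigl(\sup_{t\le\ell+1}|\Gamma(t)-\Lambda(t)|>\tfrac12\eta's\Bigr)\le2\exp\Bigl(-s\bigl(\tfrac12\beta\eta'-\nu(\ell+1)(\e^\beta-1-\beta)\bigr)\Bigr).
\]
For small $\beta$ this is exponentially small in $s$. Take $\eta'=\min\{\eta,1\}/4$, and apply the bound to the following processes. Here $z_1\le\min\{z,1\}$ is the fraction of servers holding a long customer.
\begin{center}
\begin{tabular}{l|l}
Events counted&Intensity divided by $s$\\\hline
Short arrivals; short departures&$b\nu\sigma$; $\nu y$\\
Long arrivals; long departures&$a\sigma/M$; $z_1/M$\\
Regular arrivals&$\rH(1-\sigma)$\\
Short departures from states with $X<s$&$\nu(1-\sigma)y$\\
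Delayed arrivals whose unused mark $\SH$ is positive&$\rH\sigma$
\end{tabular}
\end{center}
Apply it also, in its own filtration, to the process of the points $u+\SH$, taken over all arrival times $u$ with $\SH>0$. This process is Poisson with intensity at most $\rH s$, and it contains all regular departures.

Next, for each $v\ge\tau+1$ on a grid of mesh $\eta'$ through $\tau+1$, count the arrivals at times $u\in(v+\eta'-1,v]$ with $u+\SH>v+\eta'$. Since $\E[\min\{E_k,1\}]\ge1-k^{-1/2}$, this count is Poisson with mean at least $s(\rH-k^{-1/2}-\eta')$ and at most $s$. Except with exponentially small probability, it is at least $s(\rH-k^{-1/2}-2\eta')$.

Take a union bound over the windows starting at $\tau,\tau+1,\ldots$ and over the grid points in $J$. For a sufficiently small $c$ and all large $s$, all these estimates hold together with probability at least $1-\e^{-cs}$. In particular, over any $(u,t]\subset J$ with $t-u\le\ell$, each counting process is within $\eta's$ of its compensator.

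Inequalities \eqref{eq:n} and \eqref{eq:d} are now immediate. For \eqref{eq:z}, write
\[
z(t)=z(u)+\frac1M\int_u^t(a\sigma-z_1)+\xi(t),\qquad|\xi|\le2\eta'.
\]
The function $f=z-\xi$ is absolutely continuous, with $f(u)=z(u)$ and $f'\ge(a\sigma-f-2\eta')/M$. Integrating this inequality gives \eqref{eq:z} with error at most $4\eta'$.

For \eqref{eq:y}, note that the number of free servers increases at each departure from a state with $X<s$, and decreases only at regular arrivals. The number of such departures in $(u,t]$ is therefore at most $s$ plus the number of regular arrivals.

For \eqref{eq:h}, let $t\in[v,v+\eta']$. Each arrival counted at the grid point $v$ is either a regular customer present at time $t$, or a delayed arrival in $(t-1,t]$ with a positive mark $\SH$. There are at most $s(\int_{t-1}^t\sigma+\eta')$ of the latter.

Changing the total arrival rate by $O(1)$ changes each compensator increment and Poisson mean above by $O(1)$. For large $s$ this is absorbed by starting from a smaller $\eta'$, as required in Corollary~\ref{cor:time}.\qed

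\begin{thebibliography}{99}
\bibitem{BP} P.H. Brill and M.J.M. Posner. A two server queue with nonwaiting customers receiving specialized service. \emph{Management Science}, 27, 1981.
\bibitem{CFE} C.W. Chan, V.F. Farias and G.J. Escobar. The impact of delays on service times in the intensive care unit. \emph{Management Science}, 63, 2017.
\bibitem{DHV} J.G. Dai, J.J. Hasenbein and J.H. Vande Vate. Stability and instability of a two-station queueing network. \emph{Annals of Applied Probability}, 14, 2004.
\bibitem{DABK} B. D'Auria, I.J.B.F. Adan, R. Bekker and V. Kulkarni. An $M/M/c$ queue with queueing-time dependent service rates. arXiv:2107.04557, 2021.
\bibitem{DFY} J. Dong, P. Feldman and G.B. Yom-Tov. Service systems with slowdowns: Potential failures and proposed solutions. \emph{Operations Research}, 63:305--324, 2015.
\bibitem{GHDZ} V. Gupta, M. Harchol-Balter, J.G. Dai and B. Zwart. On the inapproximability of $M/G/K$: why two moments of job size distribution are not enough. \emph{Queueing Systems}, 64, 2010.
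\bibitem{LG} Y. Li and D.A. Goldberg. Simple and explicit bounds for multi-server queues with universal $1/(1-\rho)$ (and better) scaling. arXiv:1706.04628, 2017.
\bibitem{LW} Y. Liu and W. Whitt. Nearly periodic behavior in the overloaded $G/D/s+GI$ queue. \emph{Stochastic Systems}, 1:340--410, 2011.
\bibitem{PW} O. Perry and W. Whitt. Chattering and congestion collapse in an overload switching control. \emph{Stochastic Systems}, 6:132--210, 2016.
\bibitem{PY} O. Perry and L. Yu. Infinite-delay SFDE limit of many-server queues with positively dependent service and patience times. arXiv:2612.35326, 2026.
\bibitem{SAKL} J. Selen, I.J.B.F. Adan, V.G. Kulkarni and J.S.H. van Leeuwaarden. The snowball effect of customer slowdown in critical many-server systems. arXiv:1502.02856, 2015.
\bibitem{Welch} P.D. Welch. On a generalized $M/G/1$ queuing process in which the first customer of each busy period receives exceptional service. \emph{Operations Research}, 12, 1964.
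\bibitem{Whitt} W. Whitt. Heavy-traffic limits for the $G/H_2^*/n/m$ queue. \emph{Mathematics of Operations Research}, 30, 2005.
\bibitem{WBP} C. Wu, A. Bassamboo and O. Perry. When service times depend on customers' delays: A relationship between two models of dependence. \emph{Operations Research}, 70, 2022.
\end{thebibliography}

\end{document}
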